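\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\MoM}{\mathrm{MoM}_L^n}
\newcommand{\hth}{\widehat{\bTheta}_n}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
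\newtheorem{ass}{A\hspace{-3pt}}

\title{A Short Proof of Uniform Concentration Bounds\\ for Robust Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Median-of-Means (MoM) versions of $k$-means and its relatives tolerate arbitrary outliers. Paul, Chakraborty, Das and Xu (2021) justified these methods by a uniform concentration theorem, whose proof combines Dudley's entropy integral, a smoothed count of blocks, bounded differences, contraction and two symmetrizations. We prove the theorem in about a page. The only concentration tool is Hoeffding's lemma for one bounded random variable. Halving the parameter cube once and applying Cauchy--Schwarz bounds an exponential moment by a multiple of its own square root, which makes Hoeffding's inequality uniform over the centroids. Pooling blocks then reduces the median to an ordinary sample mean. The assumptions, confidence level and rates are those of the original theorem, and the constants are smaller.
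\end{abstract}

\section{Introduction}

Center-based clustering summarizes observations $\bX_1,\dots,\bX_n\in\Real^p$ by $k$ centroids $\bTheta=(\btheta_1,\dots,\btheta_k)$, chosen to make an average loss small. For $k$-means, the loss at a point $\bx$ is
\[
f_{\bTheta}(\bx)=\min_{1\le j\le k}\|\bx-\btheta_j\|_2^2 .
\]
One remote observation can dominate such an average. The Median-of-Means (MoM) remedy is to split the data into $L$ blocks and minimize the median $\MoM(\bTheta)$ of the block averages.

\citet{pcdx}, hereafter PCDX, analyzed this remedy for a wide family of losses built from Bregman divergences. In their model the inliers, indexed by $\I$, are drawn independently from a law $P$ on $[-M,M]^p$. The outliers, indexed by $\cO$, are arbitrary, and $L>(2+\eta)|\cO|$. Put $\delta=2/(4+\eta)-|\cO|/L$. Their main result (Theorem~3.4 there) says that, with probability at least $1-2e^{-2L\delta^2}$,
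\begin{equation}\label{target}
\sup_{\bTheta\in[-M,M]^{k\times p}}|\MoM(\bTheta)-Pf_{\bTheta}|
\le \tau H_pM^2\max\left\{C_1\,kp\sqrt{\frac Ln},\ C_2\,(kp)^{3/2}\frac{\sqrt{|\I|}}{n}\right\}.
\end{equation}
Here $Pf=\int f\,dP$, and $\tau,H_p$ are the Lipschitz constants specified in Section~\ref{theory}. Their statement absorbs $M^2$, $C_1$ and $C_2$ into the symbol $\lesssim$, and their proof gives
\begin{equation}\label{oldconst}
C_1=\sqrt{128\log(4+16/\eta)},\qquad C_2=3072\sqrt{\pi}\,(1+4/\eta).
\end{equation}

That proof has two layers. The first bounds the Rademacher complexity of the losses by covering numbers and an entropy integral. The second passes to the median: it smooths the number of deviating blocks, concentrates this number by bounded differences, symmetrizes over blocks, removes the smoothing by contraction, and symmetrizes again over observations.

We replace each layer by one observation. First, a cube in $\Real^{kp}$ is a union of $2^{kp}$ copies of itself at half the scale. A suitably normalized exponential moment $\Phi$ of the largest deviation therefore satisfies $\Phi\le 2^{kp}\sqrt{A\Phi}$, where $A$ bounds the corresponding moment for a single function. Hence $\Phi\le4^{kp}A$. Second, if the median is too large at some $\bTheta$, then so are the averages of many outlier-free blocks, and so is the average over their union. Each fixed union is an i.i.d.\ sample, and there are few enough unions to add up the probabilities.

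Section~\ref{setup} recalls the framework. Section~\ref{theory} states the results, first for clean data and then with outliers, and Section~\ref{discussion} compares the two arguments. Appendices~\ref{app:lem} and~\ref{app:thm} contain the entire proof of \eqref{target}.

\subsection{Related theoretical analyses}

The large-sample theory of $k$-means goes back to \citet{pollard}, and \citet{klochkov} obtained finite-sample bounds for MoM-based quantizers under two moments. The second layer of the PCDX proof is the standard method for uniform MoM bounds, as in \citet{ll} and \citet[Theorem~2]{llm}. It was later reused for clustering by \citet{basu}. \citet{hp} developed an alternative based on two ghost samples, a discretization and a permutation argument. Their result concerns heavy tails without outliers, and it involves the logarithm of the size of a net at the target accuracy.

Both of our observations have antecedents. The halving argument is a one-step form of the dyadic chaining of Kolmogorov and \citet{dudley}. The closest result we know is \citet[Theorem~2.2]{gs}, which bounds the exponential moment of a local maximum by chaining along a sequence of nets. For a cube in $\Real^{kp}$, their entropy series is $\sum_{j\ge1}2^{-j}\log 2^{jkp}=kp\log4$, the same quantity that appears here. We thus claim no novelty for this type of maximal inequality. Our point is that it follows from a single recursion, closed by absorbing a term into the left side as in the familiar net bound for an operator norm \citep[Section~4.4]{vershynin}. A union bound over subsets of blocks is a standard way to treat one median; see \citet[Lemma~E.1]{si} for a recent instance. Light-tailed inliers were exploited for MoM with outliers by \citet{laforgue}. Controlling the means of all large subsamples is the idea behind the resilience condition of \citet{scv}. We have not seen these ideas combined into a proof of \eqref{target}.

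\section{Problem Setting}\label{setup}

We work in the framework of PCDX. A differentiable convex function $\phi:\Real^p\to\Real$ has the Bregman divergence
\[
d_\phi(\bx,\by)=\phi(\bx)-\phi(\by)-\langle\nabla\phi(\by),\bx-\by\rangle\ \ge 0 .
\]
Let $\Psi:\Real_{\ge0}^k\to\Real_{\ge0}$ be non-decreasing in each coordinate, with $\Psi(\bzero)=0$. Any hyperparameter of $\Psi$ is fixed and omitted from the notation. The loss of $\bTheta\in\Real^{k\times p}$ is
\[
f_{\bTheta}(\bx)=\Psi\big(d_\phi(\bx,\btheta_1),\dots,d_\phi(\bx,\btheta_k)\big).
\]

\paragraph{Examples} The choice $\Psi=\min$ gives Bregman hard clustering \citep{banerjee}, which is $k$-means for $\phi=\|\cdot\|_2^2$. With the same $\phi$, a power mean of exponent $s\le-1$ gives power $k$-means \citep{xl}, and $s=-1$ gives $k$-harmonic means.

\paragraph{Median of Means} Let $n=Lb$, and partition $\{1,\dots,n\}$ into blocks $B_1,\dots,B_L$ of size $b$. For a set $S$ of indices write $P_Sf=|S|^{-1}\sum_{i\in S}f(\bX_i)$, and write $P_n$ when $S$ contains all indices. The robust objective is
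\[
\MoM(\bTheta)=\operatorname{Median}\big(P_{B_1}f_{\bTheta},\dots,P_{B_L}f_{\bTheta}\big).
\]
For even $L$, the median may be either middle value or their average. The blocks and the index sets $\I,\cO$ are fixed. A partition drawn independently of the data is covered by conditioning on it.

\section{Theoretical Analysis}\label{theory}

All assumptions are those of PCDX. We start without outliers.

\begin{ass}\label{a:iid}
The observations are i.i.d.\ with a law $P$ supported in $[-M,M]^p$.
\end{ass}
\begin{ass}\label{a:psi}
$|\Psi(\bu)-\Psi(\bv)|\le\tau\|\bu-\bv\|_1$ for $\bu,\bv\in\Real_{\ge0}^k$.
\end{ass}
\begin{ass}\label{a:phi}
$\|\nabla\phi(\bx)-\nabla\phi(\by)\|_2\le H_p\|\bx-\by\|_2$ for $\bx,\by\in[-M,M]^p$.
\end{ass}

Throughout, we write
\[
\T=[-M,M]^{k\times p},\qquad \|\bTheta\|=\frac1M\max_{j}\|\btheta_j\|_\infty,\qquad K=\tau H_pM^2kp,
\]
so that $\T$ is the unit ball of $\|\cdot\|$. We take $K>0$, since otherwise the losses indexed by $\T$ vanish on $[-M,M]^p$ and \eqref{target} is trivial.

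\subsection{Bounds on the Loss}

The clustering structure enters only through the next lemma. It holds because the difference of two Bregman divergences with the same first argument is affine in that argument.

\begin{lem}\label{lem:loss}
Assume A\ref{a:psi}--A\ref{a:phi}, and let $\bTheta,\bTheta'\in\T$. On $[-M,M]^p$, we have $0\le f_{\bzero}\le K$, and $f_{\bTheta}-f_{\bTheta'}$ takes values in an interval that contains $0$ and has length at most $2K\|\bTheta-\bTheta'\|$.
\end{lem}

\subsection{Concentration Inequality via Halving}

The second lemma passes from a single difference quotient to a maximum over $\T$.

\begin{lem}\label{lem:half}
Let $Z$ be a real-valued process on $\T$ whose paths are bounded and Lipschitz, with non-random bounds. If
\[
\E\exp\left\{Z(\bzero)+\frac{Z(\bTheta)-Z(\bTheta')}{\|\bTheta-\bTheta'\|}\right\}\le A\qquad\text{for all distinct }\bTheta,\bTheta'\in\T,
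\]
then $\E\exp\{\max_{\T}Z\}\le4^{kp}A$.
\end{lem}

\paragraph{Proof sketch} On each subcube of $\T$, measure the increments of $Z$ from the center and divide by the radius. Each such quantity is the average of two others: a difference quotient between two centers, and the same quantity for one of the $2^{kp}$ half-size cubes. After exponentiation, Cauchy--Schwarz separates the two. See Appendix~\ref{app:half} for the full proof.

\medskip
Together, the lemmas make Hoeffding's inequality uniform over $\T$ at the price of a factor $4^{kp}$.

\begin{thm}\label{thm:mean}
Assume A\ref{a:iid}--A\ref{a:phi}. For every $\epsilon>0$ and either choice of sign,
\[
\sP\Big(\max_{\bTheta\in\T}\pm(P_n-P)f_{\bTheta}>\epsilon\Big)\le4^{kp}\exp\left\{-\frac{2n\epsilon^2}{9K^2}\right\}.
\]
\end{thm}

\begin{cor}\label{cor:mean}
Assume A\ref{a:iid}--A\ref{a:phi}, and let $0<\gamma<1$. With probability at least $1-\gamma$,
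\[
\max_{\bTheta\in\T}|P_nf_{\bTheta}-Pf_{\bTheta}|\le\frac52K\sqrt{\frac{kp}{n}}+3K\sqrt{\frac{\log(2/\gamma)}{2n}} .
\]
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:mean} with both signs and $\epsilon=3K\sqrt{(kp\log4+\log(2/\gamma))/(2n)}$. Then use subadditivity of the square root and $3\sqrt{\log2}<5/2$.
\end{proof}

This is Theorem~3.2 of PCDX, with $5/2$ and $3$ in place of their $96\sqrt\pi$ and $4$.

\subsection{Concentration Under the MoM Framework}

We now split the indices into inliers $\I$ and outliers $\cO$, and replace A\ref{a:iid} by two conditions.

\begin{ass}\label{a:in}
The inliers $(\bX_i)_{i\in\I}$ are i.i.d.\ with a law $P$ supported in $[-M,M]^p$.
\end{ass}
\begin{ass}\label{a:out}
$L>(2+\eta)|\cO|$ for some $\eta>0$.
\end{ass}

The outliers may take any values, and these may depend on the inliers. Set
\[
m=\lceil L/2\rceil-|\cO|\ge1,\qquad \kappa=2+\frac4\eta,\qquad \delta=\frac{2}{4+\eta}-\frac{|\cO|}{L}.
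\]

\begin{thm}[Main theorem]\label{thm:mom}
Assume A\ref{a:psi}--A\ref{a:out}. For every $\epsilon>0$,
\begin{equation}\label{tail}
\sP\Big(\sup_{\bTheta\in\T}|\MoM(\bTheta)-Pf_{\bTheta}|>\epsilon\Big)\le2\binom Lm4^{kp}\exp\left\{-\frac{2mb\epsilon^2}{9K^2}\right\}.
\end{equation}
In particular, \eqref{target} holds with probability at least $1-2e^{-m}\ge1-2e^{-2L\delta^2}$, with
\[
C_1=3\sqrt{2+\log\kappa},\qquad C_2=5\sqrt\kappa .
\]
\end{thm}

\paragraph{Proof sketch} At least $m$ outlier-free blocks have averages at or above the median, and at least $m$ have averages at or below it. So it suffices to apply Theorem~\ref{thm:mean} to every union of $m$ outlier-free blocks. See Appendix~\ref{app:mom} for the full proof.

\paragraph{Remark} Both constants are smaller than those in \eqref{oldconst} for every $\eta>0$. Some dependence on $\eta$ is unavoidable. Take $k=p=M=1$, $f_\theta(x)=(x-\theta)^2$ and $P$ uniform on $\{-1,1\}$, and place $\lceil L/(2+\eta)\rceil-1$ sufficiently remote outliers in distinct blocks. Then $\MoM(1)$ is an empirical quantile of the remaining block averages, at a level tending to $(2+\eta)/(2+2\eta)$. As $L,b\to\infty$, the central limit theorem shows that $\sqrt{n/L}\,(\MoM(1)-Pf_1)$ tends in probability to twice the standard normal quantile at that level. This limit has order $\sqrt{\log(1/\eta)}$ as $\eta\to0$, as does $C_1$.

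\subsection{Inference for Fixed $k$ and $p$}

The statistical consequences follow in the usual way. Let $\hth$ and $\bTheta^\ast$ minimize $\MoM(\bTheta)$ and $Pf_{\bTheta}$, respectively, over $\T$, and let $\mathcal E_n=Pf_{\hth}-Pf_{\bTheta^\ast}$. Empirical risk minimization is the case $L=1$, $\cO=\emptyset$. We call $\bTheta^\ast$ \emph{identifiable} if every sequence in $\T$ whose risks tend to $Pf_{\bTheta^\ast}$ converges to $\bTheta^\ast$ up to relabeling of the centroids. Assumption A4 of PCDX ensures this.

\begin{cor}\label{cor:risk}
Assume A\ref{a:psi}--A\ref{a:out}.
\begin{enumerate}
\item[(i)] $\bTheta^\ast$ minimizes $Pf_{\bTheta}$ over all of $\Real^{k\times p}$. With probability at least $1-2e^{-2L\delta^2}$, the excess risk $\mathcal E_n$ is at most twice the right side of \eqref{target}, with the constants of Theorem~\ref{thm:mom}.
\item[(ii)] Fix $k,p,\eta,P$ and the loss, and let $L=o(n)$. Then $\mathcal E_n=O_P(\sqrt{L/n})$, and $\mathcal E_n\to0$ almost surely. If $\bTheta^\ast$ is identifiable, then $\hth\to\bTheta^\ast$ almost surely, up to relabeling.
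\end{enumerate}
\end{cor}

\paragraph{Remark} The constraint $\hth\in\T$ is deliberate. Lemma~3.6 of PCDX asserts that restricting to $\T$ does not raise the minimum of $\MoM$, but this can fail. For squared loss with $k=p=M=1$ and $L=n=3$, take inliers $-1,1$ and an outlier at $2$. Then $\MoM(3/2)=1/4$, whereas $\MoM\ge1$ on $[-1,1]$. The bound \eqref{target} concerns only $\T$ and is unaffected.

\section{Discussion}\label{discussion}

The table lists what each proof of \eqref{target} uses beyond elementary bounds on the loss.

\begin{center}
\begin{tabular}{p{0.2\textwidth}p{0.4\textwidth}p{0.29\textwidth}}
\toprule
Step & PCDX & This paper\\
\midrule
One function & Hoeffding's inequality & Hoeffding's lemma\\[3pt]
Uniformity in $\bTheta$ & Rademacher complexity, covering numbers, Massart's lemma, a chain of nets, the entropy integral & One halving of a cube and Cauchy--Schwarz\\[3pt]
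The median & Smoothed indicators, bounded differences, contraction, two symmetrizations & One union bound\\
\bottomrule
\end{tabular}
\end{center}

Two more obvious shortcuts give weaker bounds. A union bound over a single net of mesh $n^{-1/2}$ introduces a factor $\sqrt{\log n}$, which halving avoids. A uniform bound within each block gives $(kp)^{3/2}\sqrt{L/n}$, in which the costs of dimension and of blocking multiply. Pooling pays the factor $4^{kp}$ once, for a sample of size $mb>n/\kappa$, and so keeps these costs separate as \eqref{target} requires.

The pooling step relies on exponential tails for averages of inliers, which the bounded support assumption of PCDX provides. When the losses have only two moments, the argument does not apply as written, and the method of \citet{llm} retains its advantage.

\appendix

\section{Proofs of Lemmas}\label{app:lem}

\subsection{Proof of Lemma \ref{lem:loss}}
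\begin{proof}
For $\bx\in[-M,M]^p$, A\ref{a:phi} gives
\[
d_\phi(\bx,\bzero)\le d_\phi(\bx,\bzero)+d_\phi(\bzero,\bx)=\langle\nabla\phi(\bx)-\nabla\phi(\bzero),\bx\rangle\le H_pM^2p .
\]
Hence $0\le f_{\bzero}(\bx)\le K$, by A\ref{a:psi} and $\Psi(\bzero)=0$.

The function $h_j(\bx)=d_\phi(\bx,\btheta_j)-d_\phi(\bx,\btheta_j')$ is affine, and $h_j(\btheta_j)\le0\le h_j(\btheta_j')$. Its range on $[-M,M]^p$ is therefore an interval $[-u_j,v_j]$ with $u_j,v_j\ge0$. Multiplying the length of its gradient by the diameter of $[-M,M]^p$ gives
\[
u_j+v_j\le\|\nabla\phi(\btheta_j')-\nabla\phi(\btheta_j)\|_2\cdot2M\sqrt p\le2H_pM^2p\,\|\bTheta-\bTheta'\| .
\]
By monotonicity of $\Psi$ and A\ref{a:psi}, we have $-\tau\sum_ju_j\le f_{\bTheta}-f_{\bTheta'}\le\tau\sum_jv_j$ on $[-M,M]^p$. This interval contains $0$ and has length at most $2K\|\bTheta-\bTheta'\|$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:half}}\label{app:half}
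\begin{proof}
For each cube $Q=\{\bTheta:\|\bTheta-\bC\|\le r\}\subseteq\T$ with $r>0$, define
\[
Y_Q=Z(\bzero)+\max_{\bTheta\in Q}\frac{Z(\bTheta)-Z(\bC)}{r},
\qquad\text{and let}\qquad \Phi=\sup_Q\E e^{Y_Q}.
\]
The assumption on the paths bounds all the $|Y_Q|$ by one constant, so $0<\Phi<\infty$.

The cube $Q$ is the union of $2^{kp}$ cubes $Q'$ of radius $r/2$, whose centers $\bC'$ satisfy $\|\bC'-\bC\|=r/2$. Adding and subtracting $Z(\bC')$ gives the identity
\[
Y_Q=\max_{Q'}\frac{W_{Q'}+Y_{Q'}}{2},\qquad\text{where}\quad W_{Q'}=Z(\bzero)+\frac{Z(\bC')-Z(\bC)}{r/2}.
\]
By hypothesis, $\E e^{W_{Q'}}\le A$. Bounding the maximum of the exponentials by their sum and applying Cauchy--Schwarz, we obtain
\[
\E e^{Y_Q}\le\sum_{Q'}\sqrt{\E e^{W_{Q'}}\;\E e^{Y_{Q'}}}\le2^{kp}\sqrt{A\Phi}.
\]
Taking the supremum over $Q$ yields $\Phi\le2^{kp}\sqrt{A\Phi}$, that is, $\Phi\le4^{kp}A$. Since $\T$ has center $\bzero$ and radius $1$, we have $Y_{\T}=\max_{\T}Z$, and the lemma follows.
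\end{proof}

\section{Proofs of Theorems}\label{app:thm}

We use Hoeffding's lemma \citep{hoeffding}: if a random variable $V$ takes values in an interval of length $R$, then $\E e^{s(V-\E V)}\le e^{s^2R^2/8}$ for all $s\in\Real$.

\subsection{Proof of Theorem \ref{thm:mean}}
\begin{proof}
Fix $\lambda>0$ and set $Z(\bTheta)=\pm\lambda(P_n-P)f_{\bTheta}$. By Lemma~\ref{lem:loss}, the paths of $Z$ are bounded and Lipschitz, with non-random bounds. The exponent in the hypothesis of Lemma~\ref{lem:half} equals $\pm\lambda(P_n-P)g$, where
\[
g=f_{\bzero}+\frac{f_{\bTheta}-f_{\bTheta'}}{\|\bTheta-\bTheta'\|}.
\]
By Lemma~\ref{lem:loss} again, each $g(\bX_i)$ lies in an interval of length $3K$. Independence and Hoeffding's lemma show that the hypothesis holds with $A=\exp\{9K^2\lambda^2/(8n)\}$. Markov's inequality now gives
\[
\sP\Big(\max_{\T}Z>\lambda\epsilon\Big)\le4^{kp}\exp\left\{\frac{9K^2\lambda^2}{8n}-\lambda\epsilon\right\},
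\]
and we choose $\lambda=4n\epsilon/(9K^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mom}}\label{app:mom}
\begin{proof}
Suppose that $\MoM(\bTheta)>Pf_{\bTheta}+\epsilon$ for some $\bTheta\in\T$. Then at least $\lceil L/2\rceil$ block averages exceed $Pf_{\bTheta}+\epsilon$, and at most $|\cO|$ of these blocks contain an outlier. Hence $(P_S-P)f_{\bTheta}>\epsilon$ for some union $S$ of $m$ outlier-free blocks. There are at most $\binom Lm$ such unions, and each indexes an i.i.d.\ sample of size $mb$ from $P$. Applying Theorem~\ref{thm:mean} to each of them, and treating deviations below $Pf_{\bTheta}$ in the same way, proves \eqref{tail}.

It remains to choose $\epsilon$. By A\ref{a:out}, we have $m/L\ge1/2-|\cO|/L>1/\kappa$, so $\binom Lm\le(eL/m)^m\le(e\kappa)^m$. Take
\[
\epsilon^2=\frac{9K^2}{2n}\big\{(2+\log\kappa)L+\kappa\,kp\log4\big\}.
\]
Since $b/n=1/L$, we get $2mb\epsilon^2/(9K^2)\ge m(2+\log\kappa)+kp\log4$. The right side of \eqref{tail} is thus at most $2e^{-m}$. Moreover, $0<\delta<1/2-|\cO|/L\le\min\{1/2,\,m/L\}$, so $2L\delta^2\le m$. Finally, $|\cO|<L/2\le n/2$ gives $1/n\le2|\I|/n^2$. Bounding the sum in braces by twice its larger term and using $18\log4<25$, we find
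\[
\epsilon\le K\max\left\{3\sqrt{2+\log\kappa}\,\sqrt{\frac Ln},\ 5\sqrt{\kappa\,kp}\;\frac{\sqrt{|\I|}}{n}\right\}.
\]
As $K=\tau H_pM^2kp$, this is the right side of \eqref{target} with the stated constants.
\end{proof}

\section{Proof of Corollary \ref{cor:risk}}
\begin{proof}
(i) We use the standard Bregman projection argument, as PCDX do. Given $\btheta\in\Real^p$, let $\btheta'$ minimize $d_\phi(\cdot,\btheta)$ over $[-M,M]^p$. For $\bx\in[-M,M]^p$,
\[
d_\phi(\bx,\btheta)-d_\phi(\bx,\btheta')=d_\phi(\btheta',\btheta)+\langle\nabla\phi(\btheta')-\nabla\phi(\btheta),\bx-\btheta'\rangle\ge0,
\]
because the inner product is non-negative by first-order optimality. Since $\Psi$ is monotone, projecting every centroid cannot increase $Pf_{\bTheta}$. So $\bTheta^\ast$ is a global minimizer. Next, $\MoM(\hth)\le\MoM(\bTheta^\ast)$ implies
\[
0\le\mathcal E_n\le2\sup_{\bTheta\in\T}|\MoM(\bTheta)-Pf_{\bTheta}|,
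\]
and Theorem~\ref{thm:mom} applies.

(ii) Combining the last display with \eqref{tail}, $\binom Lm\le2^L$ and $mb>n/\kappa$ gives
\[
\sP(\mathcal E_n>2\epsilon)\le2^{L+1}4^{kp}\exp\left\{-\frac{2n\epsilon^2}{9\kappa K^2}\right\}.
\]
For $\epsilon=t\sqrt{L/n}$, the right side tends to $0$ as $t\to\infty$, uniformly in $L\ge1$. This is the claimed rate. For fixed $\epsilon$ and $L=o(n)$, the right side is summable in $n$, so $\mathcal E_n\to0$ almost surely by the Borel--Cantelli lemma. Identifiability then gives convergence of the centroids.
\end{proof}

\end{document}
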